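\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newlist{renumerate}{enumerate}{1}
\setlist[renumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\KK}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\Lip}{Lip}
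\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\EB}{EB}

\begin{document}
\title{Which Minimizers Can a Noisy Subgradient Flow Select?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under square-integrable noise, the stochastic subgradient flow of a convex function converges to a random minimizer. We study the law of this minimizer in a separable Hilbert space, when the objective satisfies a H\"olderian error bound with exponent $p>2$ and the noise is nondegenerate, with variance of order $t^{-\alpha}$. Whether a given minimizer $z$ can be selected with positive probability depends on the shape of the solution set at $z$. In finite dimension, the critical value of $\alpha$ at a boundary point is $(p+2-2\chi(z))/(p-2)$, where $\chi(z)\in[0,1]$ measures how pointed the set is. In every dimension, it is $p/(p-2)$ at a sharp vertex, $(p+1)/(p-2)$ on a sphere, and $(p+2)/(p-2)$ on a flat part of the boundary. Up to the first of these values, the limit lies almost surely in the quasi-relative interior of the solution set, and its finite-dimensional marginals are equivalent to Lebesgue measure on the projections of that set. We also find a sharp threshold beyond which an integrable Tikhonov parameter never selects the minimum norm solution.
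\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Let $\HH$ and $\KK$ be separable real Hilbert spaces, and let $F:\HH\to\R\cup\{+\infty\}$ be convex, with solution set $\cS=\argmin F$. Maulen-Soto, Fadili and Attouch \cite{MFA} minimize $F$ by means of the stochastic differential inclusion
\begin{equation}\label{SDI}\tag{SDI-TA}
dX(t)\in-\partial F(X(t))\,dt-\eps(t)X(t)\,dt+\sigma(t,X(t))\,dW(t),\qquad X(1)=x_0,
\end{equation}
where $W$ is a cylindrical Brownian motion on $\KK$ and the diffusion term is square-integrable in time. They describe two behaviors. If the Tikhonov parameter $\eps$ vanishes at a suitable non-integrable rate, which they make explicit under a H\"olderian error bound, then $X(t)$ converges to the minimum norm solution $x^\star=\proj_\cS(0)$. If $\eps\equiv0$, then $X(t)$ converges weakly to some $\cS$-valued random variable $X^\star$.

The second statement leaves the limit unidentified. Could it still be $x^\star$ with positive probability? More generally,
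\begin{center}
\emph{which minimizers, and which sets of minimizers, can the law of $X^\star$ charge?}
\end{center}

We answer this question under the same error bound. Write $D(x)=\dist(x,\cS)$ and assume
\begin{equation}\label{H0}\tag{$\mathrm H_0$}
\begin{cases}
F\text{ is proper, lsc and convex, }\ \cS\neq\emptyset,\ \min F=0;\\
F\in\EB^p(\cS)\text{ for some $p>2$, i.e., } F\ge cD^p\text{ on }[F\le r]\text{ for some }c,r>0.
\end{cases}
\end{equation}
The classes $\EB^p(\cS)$ increase with $p$. Thus an error bound with exponent in $[1,2]$ gives \eqref{H0} for every $p>2$. We fix $\alpha>1$ and $\sigma_*>0$, set $s(t)=\sigma_*t^{-\alpha/2}$, and take a measurable $\sigma:[1,+\infty[\times\HH\to\mathcal L_2(\KK;\HH)$ such that
\begin{equation}\label{H}\tag{$\mathrm H$}
\begin{cases}
\norm{\sigma(t,x)}_{\rm HS}\le s(t),\qquad \norm{\sigma(t,x)-\sigma(t,x')}_{\rm HS}\le L_0\,s(t)\norm{x-x'};\\
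\sigma(t,x)\sigma(t,x)^*\succeq s(t)^2Q,
\end{cases}
\end{equation}
where $Q$ is an injective nonnegative self-adjoint operator. The main case of interest is $\eps\equiv0$, but we allow any measurable $\eps$ with
\begin{equation}\label{He}\tag{$\mathrm H_\eps$}
0\le\eps(t)\le Ct^{-(\alpha+1)/2}.
\end{equation}
Under these assumptions $X(t)$ converges strongly a.s.\ (Proposition~\ref{prop:conv}). We denote by $\mu$ the law of its limit $X^\star$.

\subsection{Contributions}
Fix $\cS$, $p$ and the noise, and take $\eps\equiv0$. Call $z\in\cS$ \emph{selectable} if $\mu(\{z\})>0$ for some objective satisfying \eqref{H0} with solution set $\cS$. Define
\begin{equation}\label{eq:chi}
\rho_z(d)=\sup\{\norm u:\ D(z+u)\le d,\ D(z-u)\le d\},\qquad
\chi(z)=\liminf_{d\downarrow0}\frac{\log\rho_z(d)}{\log d}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, concerns any finite-dimensional solution set that has more than one point and contains no line. A boundary point $z$ is selectable if $\alpha>\alpha^*(z)$, and is not selectable if $\alpha<\alpha^*(z)$, where
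\[
\alpha^*(z)=\frac{p+2-2\chi(z)}{p-2}.
\]
No regularity of the boundary is assumed. For the three geometries of Table~\ref{tab}, the answer holds in Hilbert spaces and includes the critical value (Corollary~\ref{cor:table}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
\textbf{Position of $z$ in $\cS$}&$\chi(z)$&\textbf{$z$ is selectable if and only if}\\\hline
Sharp vertex&$1$&$\alpha>p/(p-2)$\\\hline
Boundary point of a ball, $\dim\HH\ge2$&$1/2$&$\alpha>(p+1)/(p-2)$\\\hline
Non-extreme support point, $\cS$ bounded&$0$&$\alpha>(p+2)/(p-2)$\\\hline
\end{tabular}
\caption{Critical decay exponents of the noise variance.}\label{tab}
\end{table}

The negative half of these statements extends from points to null sets. If $\alpha\le p/(p-2)$, then $X^\star$ lies a.s.\ in the quasi-relative interior of $\cS$, and its finite-dimensional marginals are equivalent to Lebesgue measure on the corresponding images of $\cS$ (Theorem~\ref{thm:slow}). Here $\cS$ may be infinite-dimensional with empty relative interior. For larger $\alpha$ the boundary can receive mass (Proposition~\ref{prop:boundary}). However, $\mu$ keeps a density on a sphere up to the second threshold, and inside each finite-dimensional face up to the third (Theorem~\ref{thm:flat} and Corollary~\ref{cor:faces}). Finally, Proposition~\ref{prop:tikh} shows that the exponent in \eqref{He} is optimal.

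The exponents have the following heuristic explanation. At time $t$, the error bound only guarantees a distance $d\approx t^{-1/(p-2)}$ to $\cS$. The drift can therefore still move the trajectory by about $d$. By convexity, it moves it by at most about $d^2/\rho$ along a segment of length $\rho$, centered at $z$, that stays within distance $d$ of $\cS$. An atom can form only if $d^2/\rho_z(d)$ dominates the remaining noise, whose size is $t^{-(\alpha-1)/2}$.

\subsection{Relation to prior work}
Convergence of noisy gradient-like flows is studied in \cite{MS,MFA0}. It was extended to subdifferentials in Hilbert spaces in \cite{MFA}, and to general maximal monotone operators in finite dimension in \cite{GPS}. Selection of $x^\star$ by Tikhonov regularization is treated in \cite{MFA,GPS} and, in discrete time, in \cite{KWD}. Without regularization, these works locate the limit in $\cS$ and do not describe its law. The preference of stochastic gradient methods for certain minimizers has been analyzed for persistent noise, for instance in \cite{AIMM,SSP}. In that regime the trajectory need not converge.

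The closest results we know concern the avoidance of traps in stochastic approximation; see \cite{Pem90,RT}. They require a repulsive direction, whereas here every minimizer is Lyapunov stable. Degenerate one-sided equilibria on the real line were studied by Pemantle \cite{Pem91} and Karatapanis \cite{Kar}. For $dL=t^{-\gamma}(|L|^k dt+dB)$, the latter shows that the threshold for convergence to $0$ with positive probability is $\gamma=\frac12+\frac1{2k}$. After a time change, and with $k=p-1$, this is our first exponent $p/(p-2)$. To our knowledge, the larger exponents, their dependence on the geometry of $\cS$, and the statements on densities and on the quasi-relative interior have not appeared in the literature.

Several ideas are borrowed. From the literature on traps we take the comparison of the mean flow with the remaining variance, followed by a zero--one law. Deriving densities from finite-dimensional perturbations of the noise is in the spirit of \cite{BH,DLS}. The volume estimate for Sobolev maps in Lemma~\ref{lem:cover} goes back to \cite{MM}. The set in \eqref{eq:chi} is a Macbeath region \cite{Mac} of the $d$-neighborhood of $\cS$.

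\subsection{Organization of the paper}
Section~\ref{sec:prelim} gives the basic estimates and a criterion for a set to be $\mu$-null. Section~\ref{sec:reg} uses it to prove regularity of $\mu$. Section~\ref{sec:atoms} constructs objectives for which $\mu$ has atoms and determines the critical exponents. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Notation and Preliminaries}\label{sec:prelim}
The letters $c,C$ denote positive constants that may change from line to line. Lebesgue measure is written $|\cdot|$, and $\mathcal H^m$ is the $m$-dimensional Hausdorff measure. We set
\[
\delta(t)=\Big(\int_t^\infty s^2\Big)^{1/2},\quad \bar\eps(t)=\int_t^\infty\eps,\quad
q=\frac1{p-2},\quad a=\frac{(\alpha-1)(p-2)}2,\quad b_0=q\min\{a,1\}.
\]
Thus $\delta(t)$ is a constant multiple of $t^{-aq}$, and \eqref{He} gives $\bar\eps\le C\delta$. The thresholds of Table~\ref{tab} correspond to $a=1$, $3/2$ and $2$.

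A vector $n$ is \emph{normal} at $z\in\cS$ if $\dotp n{y-z}\le0$ for all $y\in\cS$. The point $z$ is a \emph{support point} if it has a nonzero normal. It is a \emph{sharp vertex} if $\cS\ne\{z\}$ and $\dotp n{y-z}\le-c\norm{y-z}$ on $\cS$ for some $n$ and some $c>0$. It belongs to the \emph{quasi-relative interior} $\qri\cS$ if every normal at $z$ is orthogonal to $\cS-z$. For finite-dimensional sets this is the relative interior \cite{BL}.

\subsection{Solutions of the inclusion}
We need to restart \eqref{SDI} and to add a forcing term. For $t\ge1$ let $\theta(u)=1-\delta(u)^2/\delta(t)^2$, which increases from $0$ to $1$ on $[t,+\infty[$. Given $x\in\overline{\dom F}$ and $h\in\HH$, let $X^h$ solve
\begin{equation}\label{eq:forced}
X^h(u)=x-\eta^h(u)-\int_t^u\eps X^h\,dr+\theta(u)h+\int_t^u\sigma(r,X^h)\,dW,\qquad u\ge t.
\end{equation}
This means that $X^h$ and $\eta^h$ are continuous and adapted to the Brownian filtration, that $\eta^h$ has locally bounded variation, and that a.s., for every continuous path $y$,
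\begin{equation}\label{eq:VI}
\dotp{X^h-y}{d\eta^h}+F(y)\,du\ge F(X^h)\,du\qquad\text{as measures.}
\end{equation}

We assume throughout that these solutions exist. This is so when $F=f+g$, with $f,g$ finite and convex, $\nabla f$ Lipschitz and $\partial g$ of linear growth \cite[Section~3.1]{MFA}. In particular it holds for Lipschitz $F$, as in all our constructions. It also holds when $\dim\HH<\infty$ and $\dom F$ has nonempty interior \cite{Cepa}, \cite[Theorem~4.19]{PR}.

By \eqref{eq:VI}, two solutions satisfy $\dotp{X-X'}{d\eta-d\eta'}\ge0$. It\^o's formula and Gr\"onwall's lemma then give pathwise uniqueness and continuity in $x$. The Markov property and uniqueness in law follow; see \cite{Kurtz} for the latter. The starting point $x_0\in\overline{\dom F}$ is deterministic. Random initial data are handled by conditioning.

\subsection{Estimates on forced trajectories}
In this subsection $\eps\ge0$ need only be bounded and integrable.

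\begin{lemma}\label{lem:anchor}
Let $z,z'\in\cS$ and $Y(u)=X^h(u)-z-\theta(u)(z'-z)$. Put
\[
\Delta=\norm{x-z}+\delta(t)+\norm{h-(z'-z)}+\bar\eps(t)\max\{\norm z,\norm{z'}\}.
\]
Then, for all $u\ge t$ and $R>0$,
\[
\EE\norm{Y(u)}^2\le\Delta^2,\qquad \EE\int_t^\infty\dotp Y{d\eta^h}\le\Delta^2,\qquad
\PP\Big(\sup_{u\ge t}\norm{Y(u)}\ge R\Delta\Big)\le R^{-2}.
\]
\end{lemma}
\begin{proof}
The anchor $z+\theta(z'-z)$ stays in $\cS$, so $J(u)=\int_t^u\dotp Y{d\eta^h}$ is nondecreasing by \eqref{eq:VI}. Let $U(u)=\norm{Y(u)}^2+\delta(u)^2$ and $\phi=\theta'\norm{h-(z'-z)}+\eps\max\{\norm z,\norm{z'}\}$. By It\^o's formula,
\[
dU\le-2\,dJ+2\phi\norm Y\,du+dM,
\]
where $M$ is a local martingale. The function $r(u)=\norm{x-z}+\delta(t)+\int_t^u\phi$ increases to $\Delta$, and $2\norm Y/r-U/r^2\le1$. Hence
\[
U/r+(\Delta-r)+2J/\Delta
\]
is a nonnegative local supermartingale, and therefore a supermartingale. Its initial value is at most $\Delta$, and it dominates $(\norm Y^2+2J)/\Delta$. The three bounds follow.
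\end{proof}

\begin{lemma}\label{lem:lip}
For each integer $m\ge1$ there is $C_m$, independent of $t,x,u$, such that
\[
\big(\EE\norm{X^h(u)-X^{h'}(u)}^{2m}\big)^{1/2m}\le C_m\norm{h-h'}.
\]
\end{lemma}
\begin{proof}
Let $Y=X^h-X^{h'}$. By It\^o's formula, monotonicity and Young's inequality, up to a local martingale,
\[
d\norm Y^{2m}\le\Big(\norm{h-h'}^{2m}\theta'+\big(2m\theta'+2m^2L_0^2s^2\big)\norm Y^{2m}\Big)du.
\]
Since $\int\theta'=1$ and $\int s^2\le\delta(1)^2$, localization and Gr\"onwall's lemma conclude.
\end{proof}

Let $\HH_Q=Q^{1/2}\HH$, with norm $\norm h_Q=\norm{Q^{-1/2}h}$. This subspace is dense in $\HH$.

\begin{lemma}\label{lem:girs}
If $h\in\HH_Q$, the laws of $X^h$ and $X^0$ on $C([t,+\infty[;\HH)$ are equivalent. Moreover, for every Borel set $A$ of paths,
\[
\PP(X^0\in A)\ge\exp\big(-\norm h_Q^2/\delta(t)^2\big)\,\PP(X^h\in A)^2.
\]
\end{lemma}
\begin{proof}
By \eqref{H}, $|\dotp hy|\le\norm h_Q\norm{\sigma^*y}/s$ for all $y\in\HH$. So the equation $\sigma k=h$ has a solution of norm at most $\norm h_Q/s$. The minimal one, $k=\lim_j\sigma^*(\sigma\sigma^*+1/j)^{-1}h$, is measurable in $(u,x)$. The process $\phi(u)=\theta'(u)k(u,X^h(u))$ satisfies $\int_t^\infty\norm\phi^2\le\norm h_Q^2/\delta(t)^2$. Let
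\[
Z=\exp\Big(-\int_t^\infty\dotp\phi{dW}-\tfrac12\int_t^\infty\norm\phi^2\Big).
\]
By Girsanov's theorem and uniqueness in law, $X^h$ has under $Z\cdot\PP$ the law of $X^0$. The Cauchy--Schwarz inequality gives $\PP(X^h\in A)^2\le\PP(X^0\in A)\,\EE Z^{-1}$, and $\EE Z^{-1}\le\exp(\norm h_Q^2/\delta(t)^2)$.
\end{proof}

\subsection{Strong convergence and a criterion for null sets}
From now on \eqref{H0}, \eqref{H} and \eqref{He} are in force unless stated otherwise.

\begin{proposition}\label{prop:conv}
Almost surely, $X(t)$ converges strongly to a point $X^\star\in\cS$. For every deterministic sequence $t_k\to+\infty$,
\[
\liminf_{k\to\infty}\,t_k^{b_0}\norm{X(t_k)-X^\star}<+\infty\quad\text{a.s.}
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:anchor}, $X$ is a.s.\ bounded. Fix $R>\norm{x_0}$ and let $\tau=\inf\{t:\norm{X(t)}\ge R\}$. On the ball of radius $R$ we have $\norm{\proj_\cS}\le R'$ for some $R'$, and $F\ge cD^p$.

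Apply the inequality
\[
D(x')^2\le D(x)^2+2\dotp{x-\proj_\cS x}{x'-x}+\norm{x'-x}^2
\]
to $X$ along partitions whose mesh tends to zero. Using \eqref{eq:VI} with $y=\proj_\cS X$, and writing $D$ for $D(X)$, we obtain, before time $\tau$,
\[
d(D^2+\delta^2)\le(-2cD^p+2R'\eps D)\,dt+2\dotp{X-\proj_\cS X}{\sigma\,dW}.
\]
Set $Y=(D^2+\delta^2)^{1/2}+R'\bar\eps$, so that $Y\le C\max\{D,\delta\}$. By concavity of the square root,
\[
dY\le-cD^p(D^2+\delta^2)^{-1/2}dt+dM\le(C\delta^{p-1}-cY^{p-1})\,dt+dM
\]
before time $\tau$, where $M$ is a square-integrable martingale. The second inequality is checked separately for $D\ge\delta$ and for $D<\delta$.

Let $y(t)=\EE[Y(t)\mathbf 1_{t<\tau}]$. The increments of $Y(t)\mathbf 1_{t<\tau}$ are bounded above by those of $Y(t\wedge\tau)$. Jensen's inequality therefore gives
\[
y(t')-y(t)\le\int_t^{t'}\big(Cu^{-b_0(p-1)}-c\,y(u)^{p-1}\big)du,\qquad 1\le t\le t'.
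\]
Since $b_0(p-1)\le b_0+1$, the function $At^{-b_0}$ satisfies the reverse inequality when $A$ is large. By comparison, $y(t)\le At^{-b_0}$. Fatou's lemma, for arbitrarily large $R$, shows that $\liminf_kD(X(k))=0$ a.s.

For $\omega>0$, let $A_\omega$ be the event $\limsup_{u,u'\to\infty}\norm{X(u)-X(u')}\le\omega$. Apply Lemma~\ref{lem:anchor} at time $k$, with $h=0$ and $z=z'=\proj_\cS X(k)$. It shows that a.s.\ $\PP(A_\omega\mid\mathcal F_k)\ge3/4$ for infinitely many $k$. By L\'evy's zero--one law, $\PP(A_\omega)=1$. So $X$ converges strongly, and its limit lies in $\cS$.

The same lemma gives $\EE[\norm{X^\star-X(t)}\mathbf 1_{t<\tau}]\le3y(t)$. A second use of Fatou's lemma finishes the proof.
\end{proof}

The convergence holds from any initial condition $(t,x)$, and we write $\mu_{t,x}$ for the law of the limit. By Lemma~\ref{lem:girs}, $X^h$ also converges to some $X^h_\infty\in\cS$ when $h\in\HH_Q$. The moment bounds of Lemmas~\ref{lem:anchor} and~\ref{lem:lip} extend to $u=\infty$ by Fatou's lemma.

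\begin{lemma}\label{lem:crit}
Let $N\subset\cS$ be Borel and $t_k\to+\infty$. Suppose that, for every $z\in N$ and $L>0$,
\[
\liminf_{k\to\infty}\ \inf\big\{\mu_{t_k,x}(\cS\setminus N):\ x\in\overline{\dom F},\ \norm{x-z}\le Lt_k^{-b_0}\big\}>0.
\]
Then $\mu(N)=0$.
\end{lemma}
\begin{proof}
By the Markov property and L\'evy's law, $\mu_{t_k,X(t_k)}(\cS\setminus N)\to0$ a.s.\ on $\{X^\star\in N\}$. By Proposition~\ref{prop:conv}, for almost every path there is $L$ such that $\norm{X(t_k)-X^\star}\le Lt_k^{-b_0}$ infinitely often. A path with both properties and with limit in $N$ contradicts the hypothesis at $z=X^\star$.
\end{proof}

No uniformity in $z$ is required in this criterion. This is what allows us to treat arbitrary convex sets.

\section{Regularity of the limit law}\label{sec:reg}
\subsection{Steering the limit}
Let $I=[0,1]^m$ and $I_0=[\frac14,\frac34]^m$. The next result says that if forcing moves the limit approximately over a cube, then the unforced limit charges every subset of positive measure of the middle of that cube.

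\begin{proposition}\label{prop:steer}
For every $m\ge1$ and $\ell>0$ there are $\kappa\in]0,1[$ and $c>0$ with the following property. Fix $(t,x)$. Let $P:\HH\to\R^m$ be bounded and linear, let $h:I\to\HH_Q$ be affine, and let $\zeta\in\R^m$ and $\lambda>0$. Suppose that
\begin{equation}\label{eq:steer}
\norm P\Lip(h)\le\ell\lambda,\qquad \EE\norm{PX^{h(v)}_\infty-\zeta-\lambda v}\le\kappa\lambda\quad\text{for all }v\in I,
\end{equation}
where $\Lip(h)$ refers to the norm of $\HH$. Put $G=\max_I\norm{h}_Q^2/\delta(t)^2$. Then
\[
\mu_{t,x}\big(P^{-1}(\zeta+\lambda B)\big)\ge c\,e^{-G}|B|^4\qquad\text{for every Borel }B\subset I_0.
\]
In particular, $\mu_{t,x}(\cS\setminus N)\ge16^{-m}c\,e^{-G}$ for every Borel set $N$ with $|P(N)|=0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:lip}, the random field $\Phi(v)=(PX^{h(v)}_\infty-\zeta)/\lambda$ satisfies the assumptions of Lemma~\ref{lem:cover}, with Lipschitz constant $C_m\ell$. So $\PP(\Phi(v)\in B)\ge c|B|^2$ for some $v$. Apply Lemma~\ref{lem:girs} to $h(v)$. For the last claim, remove from $I_0$ a Borel null set containing $(P(N)-\zeta)/\lambda$.
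\end{proof}

\subsection{Slowly decaying noise}
\begin{theorem}\label{thm:slow}
Let $P:\HH\to\R^m$ be any bounded linear map such that $P(\cS)$ has nonempty interior.
\begin{renumerate}
\item For every $\alpha>1$, the support of $\mu$ is $\cS$, and $\PP(PX^\star\in B)>0$ for every Borel set $B\subset P(\cS)$ with $|B|>0$.
\item If $\alpha\le p/(p-2)$, the law of $PX^\star$ is equivalent to Lebesgue measure on $P(\cS)$. In particular, $\mu$ has no atom unless $\cS$ is a singleton.
\item If $\alpha\le p/(p-2)$, then $X^\star\in\qri\cS$ a.s.
\end{renumerate}
\end{theorem}

\begin{remark}
Under an error bound with exponent at most $2$, all three conclusions hold for every $\alpha>1$.

To illustrate (iii) in infinite dimension, let $\cS$ consist of nonnegative functions in an $L^2$ space. For $y\in\cS$, the function $-y\mathbf 1_{\{X^\star=0\}}$ is normal at $X^\star$. Hence $y=0$ a.e.\ on $\{X^\star=0\}$, and $X^\star$ has the largest support among all minimizers. Interior-point methods for linear programming have the same property \cite{GY}.
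\end{remark}

\begin{proof}
(i) Fix $z$ in the support of $\mu$, and let $\omega>0$. For large $t$ we have $\PP(\norm{X(t)-z}<\omega)>0$. Suppose that $\norm{x-z}<\omega$, that $y\in\cS$, and that $h\in\HH_Q$ satisfies $\norm{h-(y-z)}\le\omega$. Lemma~\ref{lem:anchor} with $z'=y$ gives
\begin{equation}\label{eq:macro}
\EE\norm{X^h_\infty-y}\le3\omega
\end{equation}
for large $t$, uniformly for bounded $y$. By Lemma~\ref{lem:girs} and the Markov property, $\mu$ charges the ball of center $y$ and radius $4\omega$. Thus its support is $\cS$.

Now let $|B|>0$. The boundary of the convex set $P(\cS)$ is null. So there is a cube $\zeta+\lambda I$, contained in a simplex with vertices in $P(\cS)$, such that $|B\cap(\zeta+\lambda I_0)|>0$. Lifting the vertices gives an affine map $y:I\to\cS$ with $Py(v)=\zeta+\lambda v$. Put $\ell=\norm P(\Lip(y)+1)/\lambda$, take the corresponding $\kappa$, and set $\omega=\kappa\lambda/(3\norm P)$.

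By density there is an affine $h:I\to\HH_Q$ with $\norm{h(v)-(y(v)-z)}\le\omega$ on $I$ and $\Lip(h)\le\Lip(y)+1$. Then \eqref{eq:macro} implies \eqref{eq:steer}. Hence $\mu_{t,x}(P^{-1}B)>0$ for large $t$ and $\norm{x-z}<\omega$, and the Markov property concludes.

\smallskip
In the remaining two parts $a\le1$, so $t^{-b_0}$ is proportional to $\delta=\delta(t)$. We use Lemma~\ref{lem:crit} with $t_k=k$. Accordingly, we fix $z\in N$ and $L>0$, and consider large $t$ and $\norm{x-z}\le L\delta$. We put $\lambda=R\delta$, where $R$ will be chosen independently of $(t,x)$.

\smallskip
(ii) Let $N=\cS\cap P^{-1}(N_0)$, where $N_0\subset\R^m$ is a Borel null set. Choose $y_1,\dots,y_m\in\cS$ such that the vectors $P(y_i-z)$ form a basis. Let $P_z$ be $P$ followed by the isomorphism that sends this basis to the canonical one. Then $|P_z(N)|=0$.

Put $\ell=\norm{P_z}\sum_i(\norm{y_i-z}+1)$ and take the corresponding $\kappa$. Choose $h_i\in\HH_Q$ with
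\[
\norm{h_i-(y_i-z)}\le\min\{1,\kappa/(2m\norm{P_z})\},
\]
and define
\[
h(v)=\lambda\sum_iv_ih_i,\qquad z'(v)=z+\lambda\sum_iv_i(y_i-z).
\]
For large $t$ we have $m\lambda\le1$, so $z'(v)\in\cS$. Also $P_zz'(v)=P_zz+\lambda v$. Lemma~\ref{lem:anchor} yields
\[
\EE\norm{P_zX^{h(v)}_\infty-P_zz-\lambda v}\le C\delta+\kappa\lambda/2,
\]
with $C$ independent of $R$. Thus \eqref{eq:steer} holds for $R=2C/\kappa$. Moreover $G\le R^2(\sum_i\norm{h_i}_Q)^2$, a bound independent of $(t,x)$. Proposition~\ref{prop:steer} and Lemma~\ref{lem:crit} give $\mu(N)=0$. Together with (i), this proves (ii).

\smallskip
(iii) For $y\in\cS$ and $\omega>0$, let $N$ be the closure of the set of points $w\in\cS$ that have a unit normal $n$ with $\dotp n{w-y}\ge\omega$. By separability, countably many such sets cover $\cS\setminus\qri\cS$. So it suffices to show that $\mu(N)=0$.

Let $z'=z+\lambda(y-z)$, with $\lambda\le1$. For $w$ and $n$ as above,
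\[
\dotp n{w-z'}=(1-\lambda)\dotp n{w-z}+\lambda\dotp n{w-y}\ge\lambda\omega.
\]
Hence $\dist(z',N)\ge\lambda\omega$. Take $h=\lambda h_1$, where $h_1\in\HH_Q$ and $\norm{h_1-(y-z)}\le\omega/4$. In Lemma~\ref{lem:anchor} we then have $\Delta\le C\delta+\lambda\omega/4$, which is at most $\lambda\omega/2$ for $R=4C/\omega$. By Chebyshev's inequality, $\PP(X^h_\infty\notin N)\ge3/4$. Lemma~\ref{lem:girs} gives
\[
\mu_{t,x}(\cS\setminus N)\ge\tfrac9{16}\exp(-R^2\norm{h_1}_Q^2),
\]
and Lemma~\ref{lem:crit} applies.
\end{proof}

\subsection{Faster decay and flat directions}
When $a>1$, the distance to $\cS$ may be much larger than the remaining noise, and the preceding argument fails. We now use the second bound of Lemma~\ref{lem:anchor} to control the drift in the directions where $\cS$ is almost flat.

\begin{theorem}\label{thm:flat}
Assume $a>1$. Let $m\ge1$, let $d_k\downarrow0$, and let $N\subset\cS$ be Borel with $\mathcal H^m(N)=0$. Suppose that for each $z\in N$ there are $c_z>0$ and $m$-dimensional subspaces $V_k$, all contained in a finite-dimensional subspace $E_z$, such that
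\begin{equation}\label{eq:flat}
D(z+w)\le d_k\qquad\text{whenever }w\in V_k\text{ and }\norm w\le c_z\,d_k^{\,2-a}.
\end{equation}
Then $\mu(N)=0$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:crit} with $t_k=d_k^{2-p}$. Then $t_k^{-b_0}=d_k$, and $\delta(t_k)$ is proportional to $d_k^a$. Fix $z\in N$ and $L>0$. We drop the index $k$ and consider $\norm{x-z}\le Ld$.

Take $\kappa$ from Proposition~\ref{prop:steer} with $\ell=2m$. Let $e_1,\dots,e_m$ be an orthonormal basis of $V$ and let $Py=(\dotp{e_i}y)_i$. Since $P$ is Lipschitz, $|P(N)|=0$. The unit sphere of $E_z$ is compact. We can therefore choose vectors $h_i$ in a finite subset of $\HH_Q$, independent of $k$, such that $\norm{h_i-e_i}\le\kappa/(2m)$. Set $\lambda=R\delta$ and $h=h(v)=\lambda\sum_iv_ih_i$.

Since $a>1$, for every fixed $R$ we have $\delta\le d\le1$ and $\norm h\le d$ once $k$ is large. The constants $C$ below do not depend on $R$, $k$, $x$ or $v$. Lemma~\ref{lem:anchor} with $z'=z$ gives
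\begin{equation}\label{eq:J}
\sup_{t\le u\le\infty}\EE\norm{X^h(u)-z}\le Cd,\qquad \EE J\le Cd^2,\quad\text{where }J=\int_t^\infty\dotp{X^h-z}{d\eta^h}.
\end{equation}
All the other terms of \eqref{eq:forced} converge, so $\eta^h$ has a limit $\eta_\infty$, and
\begin{equation}\label{eq:decomp}
X^h_\infty-x=h-\eta_\infty+\Xi,\qquad \Xi=\int_t^\infty\sigma\,dW-\int_t^\infty\eps X^h\,du.
\end{equation}
Here $\EE\norm\Xi\le C\delta$. In particular $\EE\norm{\eta_\infty}\le Cd$.

The component of $\eta_\infty$ in $V$ is much smaller. By \eqref{eq:VI}, a.s.\ for all $y\in\cS$,
\[
\dotp{y-z}{\eta_\infty}=J-\int_t^\infty\dotp{X^h-y}{d\eta^h}\le J.
\]
Let $w\in V$ have norm $\rho=c_zd^{2-a}$, and take $y=\proj_\cS(z+w)$. By \eqref{eq:flat}, $\dotp w{\eta_\infty}\le J+d\norm{\eta_\infty}$. Maximizing over $w$ and using \eqref{eq:J}, we find
\[
\EE\norm{P\eta_\infty}\le Cd^2/\rho\le C\delta.
\]
It now follows from \eqref{eq:decomp} that
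\[
\EE\norm{PX^{h(v)}_\infty-Px-\lambda v}\le\kappa\lambda/2+C\delta.
\]
So \eqref{eq:steer} holds for $R=2C/\kappa$, and $G$ is bounded independently of $k$ and $x$. Proposition~\ref{prop:steer} and Lemma~\ref{lem:crit} conclude.
\end{proof}

\begin{corollary}\label{cor:faces}\leavevmode
\begin{renumerate}
\item Let $\alpha\le(p+2)/(p-2)$, and let $\mathcal C\subset\cS$ be convex, of finite dimension $m\ge1$. The restriction of $\mu$ to the relative interior of $\mathcal C$ is absolutely continuous with respect to $\mathcal H^m$. In particular, every atom of $\mu$ is an extreme point of $\cS$.
\item Let $\alpha\le(p+1)/(p-2)$, and let $\cS$ be a ball. The restriction of $\mu$ to its boundary is absolutely continuous with respect to $\mathcal H^m$ for every integer $1\le m<\dim\HH$.
\end{renumerate}
\end{corollary}
\begin{proof}
Increasing $p$ preserves \eqref{H0}, so we may assume $a=2$ in (i) and $a=3/2$ in (ii). In (i), let $V_k$ be the direction space of $\mathcal C$. In (ii), let $V_k$ be a fixed $m$-dimensional subspace tangent at $z$; on it, $D(z+w)\le C\norm w^2$. In both cases \eqref{eq:flat} holds with $d_k=1/k$.
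\end{proof}

\section{Selection with positive probability}\label{sec:atoms}
\subsection{Comparison with the deterministic flow}
For $T>1$ put $T_k=2^kT$. Let $x_k$ be the solution of $\dot x\in-\partial F(x)-\eps x$ on $[T_k,T_{k+1}]$ with $x_k(T_k)=X(T_k)$. For $0<b<(\alpha-1)/2$, consider the event
\[
E_T=\Big\{\sup_{[T_k,T_{k+1}]}\norm{X-x_k}\le T_k^{-b}\ \text{ for all }k\ge0\Big\}.
\]

\begin{lemma}\label{lem:shadow}
Let $F$ be Lipschitz. In place of \eqref{He}, assume only that $\eps\ge0$ is bounded and integrable.
\begin{renumerate}
\item If $T$ is large, then $\PP(E_T\cap\{X(T)\in U\})>0$ for every nonempty open set $U\subset\HH$.
\item Suppose that $\eps\equiv0$, that $b>q$, and that $F\le C\dist(\cdot,Z)^p$ for a nonempty closed set $Z\subset\cS$. Fix $r_0>0$. There is $c>0$ such that, for large $T$, on the event $E_T\cap\{\dist(X(T),Z)\ge r_0\}$,
\[
\dist(x_k(t),Z)\ge c\,T_k^{-q}\qquad\text{for all }k\ge0\text{ and }t\in[T_k,T_{k+1}].
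\]
\end{renumerate}
\end{lemma}
\begin{proof}
(i) By monotonicity, $\norm{X-x_k}^2+\delta^2$ is a nonnegative supermartingale on $[T_k,T_{k+1}]$. So, for large $T$,
\[
\PP(E_T^c\mid\mathcal F_T)\le\sum_kT_k^{2b}\delta(T_k)^2\le\tfrac12.
\]

It remains to show that $\PP(X(T)\in U)>0$. Let $U$ contain the ball of center $y$ and radius $4\omega$. Take $z$ in the support of the law of $X(T)$, and $h_1\in\HH_Q$ with $\norm{h_1-(y-z)}<\omega$. For $t<T$ close to $T$, continuity gives $\PP(\norm{X(t)-z}<\omega)>0$. Start \eqref{eq:forced} from $(t,x)$, with $\norm{x-z}<\omega$ and $h=h_1/\theta(T)$. By \eqref{eq:VI}, $\eta^h$ is $\Lip(F)$-Lipschitz. Hence $\EE\norm{X^h(T)-x-h_1}\to0$ as $t\uparrow T$, uniformly in such $x$. Thus $\PP(X^h(T)\in U)>0$ for $t$ close to $T$. Lemma~\ref{lem:girs} and the Markov property conclude.

(ii) Let $r=\dist(x,Z)>0$ and $\xi\in\partial F(x)$. Then $r\norm\xi\le\sup_{\norm w\le r}F(x+w)\le Cr^p$. Along a deterministic trajectory, $r^{2-p}$ therefore increases at a rate bounded by some constant $A>0$. If $\dist(X(T_k),Z)\ge(2AT_k)^{-q}$, it follows that $\dist(x_k(t),Z)\ge(3AT_k)^{-q}$ on $[T_k,T_{k+1}]$. Since $b>q$, for large $T$ we then have
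\[
\dist(X(T_{k+1}),Z)\ge(3AT_k)^{-q}-T_k^{-b}\ge(2AT_{k+1})^{-q}.
\]
The claim follows by induction, which starts as soon as $(2AT)^{-q}\le r_0$.
\end{proof}

\begin{proposition}\label{prop:boundary}
Let $\eps\equiv0$, and let $\cS\ne\HH$ have nonempty interior. Suppose that $F$ is Lipschitz and $F\le CD^p$. Then $X^\star\in\operatorname{int}\cS$ a.s.\ if and only if $\alpha\le p/(p-2)$.
\end{proposition}
\begin{proof}
Here $\qri\cS=\operatorname{int}\cS$, so Theorem~\ref{thm:slow}(iii) gives one implication. If $\alpha>p/(p-2)$, choose $q<b<(\alpha-1)/2$ and apply Lemma~\ref{lem:shadow} with $Z=\cS$. With positive probability $X(T_k)\notin\cS$ for all $k$, and then $X^\star$ is a boundary point.
\end{proof}

\subsection{Objectives that select a prescribed point}
We construct an objective with a narrow valley that ends at $z$. The valley is allowed to bend, because the hyperplanes that best isolate $z$ from the rest of $\cS$ may depend on the scale. This happens, for instance, at an extreme point that is not exposed.

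\begin{theorem}\label{thm:valley}
Let $\cS\subset\HH$ be closed and convex, let $z$ be a support point, and let $\beta\in[0,1]$ and $p>2$. Suppose that there are $c_0\in]0,1]$ and vectors $\nu_d$ with $\norm{\nu_d}\le1$ such that
\begin{equation}\label{eq:slice}
\dotp{\nu_d}{y-z}+c_0d^\beta\norm{y-z}\le d\qquad\text{for all }y\in\cS,\ d\in]0,1].
\end{equation}
Then there is a Lipschitz function $F$ satisfying \eqref{H0}, with solution set $\cS$, that has the following property. If $a>1+\beta$ and $\eps\equiv0$, then $\mu(\{z\})>0$ for every $x_0$ and every $\sigma$ satisfying \eqref{H}.
\end{theorem}
\begin{proof}
By translation we may assume $z=0$. Let $n$ be a unit normal at $0$.

\smallskip\noindent\emph{Step 1: the floor of the valley.}
Let $\nu(\cdot)$ be the piecewise affine function on $]0,1]$ that takes the value $\nu_{2^{-j}}$ at each $2^{-j}$. Then $\norm{\nu(d)}\le1$, $\norm{\nu'(d)}\le4/d$, and
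\begin{equation}\label{eq:nu}
\dotp{\nu(d)}y+\tfrac12c_0d^\beta\norm y\le2d\qquad\text{for all }y\in\cS.
\end{equation}
Define
\[
g(d)=n+\frac{\nu(d)}{32},\qquad \gamma(d)=\int_0^dg(r)\,dr,\qquad \psi(d)=\int_0^dr^{p-1}\norm{g(r)}^2dr,
\]
and let $\Gamma=\gamma([0,1])$. This set is compact. Since $\norm{\gamma(d)-dn}\le d/32$, we have $\Gamma\cap\cS=\{0\}$. We also have
\begin{equation}\label{eq:g}
\frac{d^p}{2p}\le\psi(d)\le\frac9{16}d^p,\qquad
\norm{g(r)-g(d)}\le\frac{\min\{2,4|\log(r/d)|\}}{32}\le\frac{|r-d|}{4d}.
\end{equation}

\smallskip\noindent\emph{Step 2: the objective.}
For $d\in]0,1]$ and $w\perp g(d)$ with $\norm w\le c_0d^\beta/64$, let
\[
\ell_{d,w}(x)=\psi(d)+d^{p-1}\dotp{g(d)+w}{x-\gamma(d)}.
\]
By \eqref{eq:nu}, $\dotp{g(d)+w}y\le d/16$ for $y\in\cS$. Moreover $\dotp{g(d)+w}{\gamma(d)}\ge7d/8$. Hence
\begin{equation}\label{eq:onS}
\ell_{d,w}\le-d^p/4\quad\text{on }\cS.
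\end{equation}
Next, using $w\perp g(d)$, we compute
\[
\frac{\partial}{\partial r}\big[\psi(r)-\ell_{d,w}(\gamma(r))\big]
=(r^{p-1}-d^{p-1})\norm{g(r)}^2+d^{p-1}\dotp{g(r)-w}{g(r)-g(d)}.
\]
The first term has modulus at least $\frac34d^{p-2}|r-d|$. By \eqref{eq:g}, the second has modulus at most $\frac12d^{p-2}|r-d|$. So the derivative has the sign of $r-d$, and
\begin{equation}\label{eq:onG}
\ell_{d,w}(\gamma(r))\le\psi(r)\quad\text{for }r\in]0,1],\text{ with equality at }r=d.
\end{equation}
Put $\Psi(r)=\int_0^r\min\{u,1\}^{p-1}du$ and
\[
F(x)=\max\Big\{2^{-p-1}\Psi(D(x)),\ \sup_{d,w}\ell_{d,w}(x)\Big\}.
\]
This function is convex and $2$-Lipschitz. By \eqref{eq:onS} it vanishes exactly on $\cS$, and it satisfies \eqref{H0}. Also by \eqref{eq:onS}, $\ell_{d,w}(x)\le2d^{p-1}\norm x-d^p/4$, so $F(x)\le C\norm x^p$.

Since $D(\gamma(d))\le2d$, \eqref{eq:g} and \eqref{eq:onG} give $F(\gamma(d))=\psi(d)$. Consequently,
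\[
d^{p-1}(g(d)+w)\in\partial F(\gamma(d))\qquad\text{for every admissible }w.
\]
Suppose that $\gamma(d)$, with $0<d<1$, is a point of $\Gamma$ nearest to $x$. Then $x-\gamma(d)\perp g(d)$, so we may take $w$ along $x-\gamma(d)$. Monotonicity of $\partial F$ gives
\begin{equation}\label{eq:attract}
\dotp\xi{x-\gamma(d)}\ge\frac{c_0}{64}\,d^{\,p-1+\beta}\dist(x,\Gamma)\qquad\text{for all }\xi\in\partial F(x).
\end{equation}

\smallskip\noindent\emph{Step 3: the trajectory stays in the valley.}
As $a>1+\beta$, we can choose $b$ with $(1+\beta)q<b<(\alpha-1)/2$. For large $T$, the event
\[
E_T\cap\{\norm{X(T)-\gamma(1/8)}<T^{-b}\}
\]
has positive probability by Lemma~\ref{lem:shadow}(i). We work on this event. The norm is nonincreasing along each $x_k$, because $0\in\cS$, and $\sum_kT_k^{-b}\le CT^{-b}$. Together with Lemma~\ref{lem:shadow}(ii) for $Z=\{0\}$, this gives
\begin{equation}\label{eq:range}
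cT_k^{-q}\le\norm{x_k(t)}\le1/4\qquad\text{on }[T_k,T_{k+1}].
\end{equation}

We show by induction that $\dist(X(T_k),\Gamma)\le2^bT_k^{-b}$. This holds for $k=0$. Assume it for $k$, and consider the Lipschitz function $\varphi(t)=\dist(x_k(t),\Gamma)$. As long as $\varphi\le2^{b+1}T_k^{-b}$, \eqref{eq:range} and $b>q$ force every nearest point $\gamma(d)$ to satisfy $cT_k^{-q}\le d<1$. At almost every such time with $\varphi>0$, \eqref{eq:attract} yields
\[
\varphi'\le-cT_k^{-(p-1+\beta)q}=-cT_k^{-1-(1+\beta)q}.
\]
The interval has length $T_k$, and $b>(1+\beta)q$. So for $T$ large, independently of $k$, the function $\varphi$ reaches $0$ before $T_{k+1}$ and stays there. Therefore $\dist(X(T_{k+1}),\Gamma)\le T_k^{-b}=2^bT_{k+1}^{-b}$, which completes the induction. It follows that $X^\star\in\Gamma\cap\cS=\{0\}$.
\end{proof}

\subsection{The critical exponent}
We can now combine the two halves. Recall $\rho_z$ and $\chi(z)$ from \eqref{eq:chi}.

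\begin{theorem}\label{thm:main}
Let $\dim\HH<\infty$ and $p>2$. Let $\cS\subset\HH$ be a closed convex set that has more than one point and contains no line. Let $z$ belong to its boundary in $\HH$. Then $\chi(z)\in[0,1]$, and the following holds with $\alpha^*(z)=(p+2-2\chi(z))/(p-2)$.
\begin{renumerate}
\item If $\alpha<\alpha^*(z)$, then $\PP(X^\star=z)=0$ for every $x_0$ and all $F,\sigma,\eps$ satisfying \eqref{H0}, \eqref{H} and \eqref{He} with solution set $\cS$.
\item If $\alpha>\alpha^*(z)$, there is a Lipschitz $F$ satisfying \eqref{H0}, with solution set $\cS$, such that $\PP(X^\star=z)>0$ for $\eps\equiv0$, every $x_0$ and every $\sigma$ satisfying \eqref{H}.
\end{renumerate}
\end{theorem}
\begin{proof}
The set in \eqref{eq:chi} is closed, convex and symmetric, and contains no line. It is therefore bounded. Thus $d\le\rho_z(d)\le\rho_z(1)<\infty$ for $d\le1$, which gives $\chi=\chi(z)\in[0,1]$. Note that $\alpha-\alpha^*(z)$ has the sign of $a-(2-\chi)$.

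(i) If $a\le1$, use Theorem~\ref{thm:slow}(ii). Otherwise $1<a<2-\chi$, and there are $d_k\downarrow0$ with $\rho_z(d_k)>d_k^{2-a}$. Choose $u_k$ with $\norm{u_k}\ge d_k^{2-a}$ and $D(z\pm u_k)\le d_k$. Since $D$ is convex, \eqref{eq:flat} holds with $V_k=\R u_k$ and $c_z=1$. Apply Theorem~\ref{thm:flat} with $N=\{z\}$, $m=1$ and $E_z=\HH$.

(ii) There is $\chi'\in[0,1]$ such that $\chi'>2-a$ and $\rho_z(d)\le Cd^{\chi'}$ on $]0,1]$. Indeed, take $\chi'=0$ if $\chi=0$, and take $\chi'$ slightly below $\chi$ otherwise. Lemma~\ref{lem:polar} then gives \eqref{eq:slice} with $\beta=1-\chi'$, and $a>1+\beta$. Boundary points are support points in finite dimension, so Theorem~\ref{thm:valley} applies.
\end{proof}

\begin{remark}
Every value between $p/(p-2)$ and $(p+2)/(p-2)$ occurs as a critical exponent. For $k\ge1$, the origin of $\{(u,v)\in\R^2:v\ge|u|^k\}$ has $\chi=1/k$, and every non-extreme point has $\chi=0$. If $\cS$ has empty interior in $\HH$, the theorem applies to all its points.
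\end{remark}

\begin{corollary}\label{cor:table}
The three equivalences of Table~\ref{tab} hold in every separable Hilbert space.
\end{corollary}
\begin{proof}
Necessity follows, in the order of the rows, from Theorem~\ref{thm:slow}(ii), Corollary~\ref{cor:faces}(ii) and Corollary~\ref{cor:faces}(i). For sufficiency we check \eqref{eq:slice}, with $c_0$ small. At a sharp vertex, take $\beta=0$ and $\nu_d=n$, the normalized vector from the definition. On a sphere, the unit normal satisfies $\dotp n{y-z}\le-c\norm{y-z}^2$ on $\cS$, so $\beta=1/2$ and $\nu_d=n$ work. If $\cS$ is bounded, take $\beta=1$ and $\nu_d=0$.
\end{proof}

\subsection{Integrable Tikhonov parameters}
We return to the minimum norm solution, and to the range $\eps(t)=t^{-r}$ with $r>1$, which is not covered by \cite{MFA}. The next result shows that the exponent in \eqref{He} cannot be lowered.

\begin{proposition}\label{prop:tikh}
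Suppose that $\cS$ has more than one point and that $\dotp{x^\star}{y-x^\star}\ge c_0\norm{y-x^\star}$ on $\cS$, with $c_0>0$. Let $F=D$ and $\eps(t)=t^{-r}$ with $r>1$, and assume \eqref{H}. Then
\[
\PP\big(X(t)\to x^\star\big)>0\quad\Longleftrightarrow\quad r<\frac{\alpha+1}2.
\]
\end{proposition}
\begin{proof}
The function $F$ satisfies \eqref{H0} for every $p>2$. If $r\ge(\alpha+1)/2$, Theorem~\ref{thm:slow}(ii) shows that the probability is zero.

Otherwise, choose $r-1<b<(\alpha-1)/2$. If $\xi\in\partial F(x)$ and $\eps(c_0+\norm{x^\star})\le1$, then
\[
\dotp{\xi+\eps x}{x-x^\star}\ge D(x)+\eps\big(c_0\norm{x-x^\star}-(c_0+\norm{x^\star})D(x)\big)\ge c_0\eps\norm{x-x^\star}.
\]
For large $T$, the distance $\norm{x_k-x^\star}$ thus decreases at speed at least $c_0(2T_k)^{-r}$ until it vanishes. Work on $E_T\cap\{\norm{X(T)-x^\star}<T^{-b}\}$, which has positive probability by Lemma~\ref{lem:shadow}(i). Since $b>r-1$, induction gives $\norm{X(T_k)-x^\star}\le2^bT_k^{-b}$ and $x_k(T_{k+1})=x^\star$ for all $k$. Hence $\norm{X-x^\star}\le(2^b+1)T_k^{-b}$ on $[T_k,T_{k+1}]$, and $X(t)\to x^\star$.
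\end{proof}

\section{Conclusion, Perspectives}
A suitably tuned non-integrable Tikhonov term concentrates the limit of \eqref{SDI} at one point. Slowly decaying noise alone spreads it over the quasi-relative interior of the solution set. As the noise decays faster, atoms become possible first at vertices, then at curved boundary points, and last inside faces. The following questions remain open.
\begin{itemize}
\item Decide the case $\alpha=\alpha^*(z)$ for a general boundary point. It is settled here for the geometries of Table~\ref{tab}.
\item Find the critical exponent at a general point in infinite dimension. There the flat directions may leave every finite-dimensional subspace, so the answer may depend on $Q$.
\item Obtain the corresponding thresholds for the stochastic subgradient and proximal algorithms.
\end{itemize}

\appendix
\section{Auxiliary results}\label{app}
\subsection{Deterministic results}
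\begin{lemma}\label{lem:polar}
Let $\cS\subset\R^j$ be closed and convex, and let $z\in\cS$ and $d>0$ be such that $\rho=\rho_z(d)<\infty$. There is $\nu$ with $\norm\nu\le1$ and
\[
\dotp\nu{y-z}+\frac d{2(j+1)\rho}\norm{y-z}\le d\qquad\text{for all }y\in\cS.
\]
\end{lemma}
\begin{proof}
Let $K$ be the polar of $\{u:D(z+u)\le d\}$. It is compact and convex, contains $0$, and lies in the ball of radius $1/d$. For each unit vector $e$, one of the points $z\pm2\rho e$ is at distance more than $d$ from $\cS$. By the bipolar theorem, some $k\in K$ satisfies $|\dotp ke|\ge1/(2\rho)$. So $K$ has width at least $1/(2\rho)$ in every direction. Equivalently, $K-K$ contains the ball of center $0$ and that radius.

Let $\bar k$ be the centroid of $K$. Minkowski's inclusion $-(K-\bar k)\subset j(K-\bar k)$, see \cite{Sch}, gives $K-K\subset(j+1)(K-\bar k)$. Thus $K$ contains the ball of center $\bar k$ and radius $1/(2(j+1)\rho)$. Since $\dotp k{y-z}\le1$ for $k\in K$ and $y\in\cS$, the vector $\nu=d\bar k$ has the required property.
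\end{proof}

\subsection{Stochastic results}
Recall that $I=[0,1]^m$ and $I_0=[\frac14,\frac34]^m$.

\begin{lemma}\label{lem:cover}
For every $m\ge1$ and $\ell>0$ there are $\kappa\in]0,1[$ and $c>0$ with the following property. Let $(\Phi(v))_{v\in I}$ be an $\R^m$-valued random field such that, for all $v,v'\in I$,
\[
\big(\EE\norm{\Phi(v)-\Phi(v')}^{2m}\big)^{1/2m}\le\ell\norm{v-v'},\qquad \EE\norm{\Phi(v)-v}\le\kappa.
\]
Then $\sup_{v\in I}\PP(\Phi(v)\in B)\ge c|B|^2$ for every Borel set $B\subset I_0$.
\end{lemma}
\begin{proof}
Since $2m>m$, Kolmogorov's criterion provides a continuous version of $\Phi$. Its difference quotients are bounded in $L^{2m}(\Omega\times I)$. By weak compactness, $\Phi\in W^{1,2m}(I)$ a.s., and $\EE\int_I\norm{\nabla\Phi}^{2m}\le C(m,\ell)$. So there is $\Lambda=\Lambda(m,\ell)$ such that the event $\Omega_1=\{\norm{\nabla\Phi}_{L^{2m}(I)}\le\Lambda\}$ has probability at least $3/4$.

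For every cube $I'\subset I$, Morrey's inequality reads
\begin{equation}\label{eq:morrey}
(\diam\Phi(I'))^m\le C|I'|^{1/2}\Big(\int_{I'}\norm{\nabla\Phi}^{2m}\Big)^{1/2}.
\end{equation}
Decompose a relatively open set $E\subset I$ into dyadic cubes, sum \eqref{eq:morrey}, and use the Cauchy--Schwarz inequality. On $\Omega_1$ this gives
\begin{equation}\label{eq:lusin}
|\Phi(E)|\le C\Lambda^m|E|^{1/2}.
\end{equation}
By outer regularity, \eqref{eq:lusin} holds for every Borel set $E\subset I$.

On $\Omega_1$, \eqref{eq:morrey} also gives a deterministic modulus of continuity for $\Phi$. So there is a finite subset of $I$, with $n=n(m,\ell)$ points, on which the bound $\norm{\Phi(v)-v}\le1/8$ implies $\sup_I\norm{\Phi(v)-v}\le1/4$. Take $\kappa=1/(32n)$. By Markov's inequality, this uniform bound holds on an event $\Omega_2\subset\Omega_1$ of probability at least $1/2$.

On $\Omega_2$, for each $y\in I_0$, the continuous map $v\mapsto y+v-\Phi(v)$ sends $I$ into itself. Brouwer's theorem gives $y\in\Phi(I)$. Hence $B=\Phi(\Phi^{-1}B)$, and \eqref{eq:lusin} yields $|\Phi^{-1}B|\ge c|B|^2$ on $\Omega_2$. By Fubini's theorem,
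\[
\int_I\PP(\Phi(v)\in B)\,dv=\EE|\Phi^{-1}B|\ge\tfrac c2|B|^2.\qedhere
\]
\end{proof}

\end{document}
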